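# A Cube-Root Law for Tracking and the Minimax Optimality of the Dynamic ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the solution of a time-varying convex problem can be tracked when only the current cost functions can be queried. The cost is a sum of two convex terms. One term is $L$-smooth, the sum has quadratic growth with constant $\mu$, and $\kappa=L/\mu$. In each time step the solution set moves by at most $d$ and the gradients change by at most $\nu$. We prove that the minimax steady state error of deterministic proximal and gradient methods is, up to absolute constants,
$$\min\left\{\kappa d,\ \ \sqrt\kappa\,d^{2/3}(\nu/\mu)^{1/3},\ \ \sqrt\kappa\,\nu/\mu\right\}.$$
The first term is attained by the proximal gradient method. Whenever a smaller order is possible, it is attained by the unmodified dynamic alternating direction method of multipliers (ADMM) with a suitable penalty. Neither term has to be strongly convex, and no bound on the drift of the multipliers is assumed. The lower bound holds even for smooth, strongly convex sums. We apply the upper bound to a constrained sharing problem and to the underdetermined dynamic LASSO.

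## I. Introduction

Consider an operator who coordinates the charging of a fleet of electric vehicles. Each vehicle has its own cost and constraints, and the total load incurs a shared cost. In each round the operator broadcasts a signal, and the vehicles respond according to their current needs. By the next round the costs have changed. The operator therefore never finishes solving any one instance of this sharing problem [2], and can only follow a moving solution.

Cao and Liu [1], building on Ling and Ribeiro [3], proposed to run one ADMM iteration per round. They assumed that both terms of the cost are strongly convex and that the shared term is also smooth, with condition number $\kappa$. With the best penalty, their steady state error is of order $\sqrt\kappa$ times the drift of the primal-dual solution. Neither of their numerical examples, an $\ell_1$ sharing problem and an underdetermined LASSO, satisfies these assumptions. Two questions remain. How well does the dynamic ADMM track when curvature is present only in the sum of the two terms? Can another online method do better?

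For static problems, square-root rates of the ADMM under strong convexity and smoothness are established in [4], [5]. Linear rates of splitting methods under error bounds are studied in [6], [7]. For dynamic problems, Simonetto [8] bounds average residuals under a boundedness assumption, and tracking errors under contractivity. Intermittent curvature is treated in [9], and metric subregularity in [10].

For smooth, strongly convex costs whose minimizer moves by $d$ per step, online gradient descent has error $O(\kappa d)$ [11], [12]. Madden, Becker and Dall'Anese [12] prove a lower bound of order $\sqrt\kappa\,d$. They match it with a method that keeps querying an outdated cost function, which our operator cannot do. Kamijima, Marumo and Takeda [13] show that acceleration improves function value tracking for merely convex costs with small variation in value.

We characterize the optimal error when only current costs are available. The contributions are as follows.

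- We bound the tracking error of the dynamic ADMM under quadratic growth, separating the motion of the solution from the variation of the costs (Theorems 1 and 2).
- We prove a matching lower bound for all deterministic online methods (Theorem 3). For example, at $\nu=\sqrt\kappa\,\mu d$ the optimal error has order $\kappa^{2/3}d$, strictly between the two classical orders. The lower bound also shows that the guarantee of [1] does not extend to strongly convex sums, for the ADMM or for any other such method.
- We verify the hypotheses of Theorem 1 for distributed vehicle charging and for the dynamic LASSO.

Section II states the problem and the algorithm. Section III contains the convergence analysis and Section IV the lower bound. Section V treats the two examples, and Section VI concludes.

## II. Problem Statement and Algorithm

### A. The Statement of the Problem

For $k=0,1,\dots$, let $f_k,g_k$ be closed proper convex functions on a real Hilbert space. We study
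$$\text{Minimize}\quad f_k(x)+g_k(z)\qquad\text{s.t.}\quad x=z. \tag{1}$$
Write $\Phi_k=f_k+g_k$. We denote its minimum by $\Phi_k^*$ and its set of minimizers, assumed nonempty, by $X_k$.

The constraint $A\xi+B\zeta=c$ of [1] reduces to this form. Put $x=A\xi-c$ and $z=-B\zeta$, and replace each cost by its infimum over the preimage of $x$ or $z$. Under the assumptions of [1] the new costs are closed, and the ADMM iterates correspond exactly.

### B. The Dynamic ADMM

Let $\operatorname{prox}_h(v)=\arg\min_x\{h(x)+\frac12\|x-v\|^2\}$. Given a penalty $\rho>0$ and a starting point $(z_0,\lambda_0)$, the algorithm of [1] computes
$$
\begin{aligned}
x_k&=\operatorname{prox}_{f_k/\rho}(z_{k-1}-\lambda_{k-1}/\rho),\\
z_k&=\operatorname{prox}_{g_k/\rho}(x_k+\lambda_{k-1}/\rho),\\
\lambda_k&=\lambda_{k-1}+\rho(x_k-z_k).
\end{aligned}\tag{2}
$$

### C. Online Methods

An *online method* is any deterministic procedure that, at each time $k\ge1$, makes two successive queries and then outputs a point $\hat x_k$. A query is a pair $(v,t)$ with $t>0$. The answer consists of $\operatorname{prox}_{tf_k}(v)$, $\operatorname{prox}_{tg_k}(v)$, and the values and (where they exist) the gradients of $f_k,g_k$ at $v$.

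Memory and computation are unlimited, and no linear span condition is imposed. The method may know all constants in the assumptions below, and which term is smooth. The dynamic ADMM, with $\hat x_k=z_k$, is an online method.

## III. Convergence Analysis

We first state the assumptions. We then derive three one-step inequalities and combine them into a Lyapunov function. The letters $c,C$ denote positive absolute constants that may change from line to line. Basic facts about proximal maps and Moreau envelopes can be found in [14].

### A. Assumptions

**Assumption 1.** Either every $f_k$ or every $g_k$ is differentiable with $L$-Lipschitz gradient.

**Assumption 2.** There are $\mu\in(0,L]$ and $r\in(0,\infty]$ such that $\Phi_k(y)-\Phi_k^*\ge\frac\mu2\operatorname{dist}^2(y,X_k)$ whenever $\operatorname{dist}(y,X_k)\le r$.

**Assumption 3.** $\operatorname{dist}(x,X_k)\le d$ for every $x\in X_{k-1}$.

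**Assumption 4.** Each of $f_k,g_k$ is obtained from its predecessor by adding a $\nu$-Lipschitz function.

For a differentiable term, Assumption 4 says that the gradient changes by at most $\nu$ at every point. We put $\kappa=L/\mu$.

By Assumption 1, the gradient of the smooth term is constant on $X_k$. Hence there is a unique multiplier $\lambda_k^*$, and it satisfies $-\lambda_k^*\in\partial f_k(x)$ and $\lambda_k^*\in\partial g_k(x)$ for all $x\in X_k$.

The analysis needs only the following weaker form of Assumption 4, which also permits changing data matrices.

**Assumption 4′.** For the penalty in use and every $y$, both
$$\big\|(\operatorname{prox}_{f_k/\rho}-\operatorname{prox}_{f_{k-1}/\rho})(y-\lambda_{k-1}^*/\rho)\big\|\quad\text{and}\quad\big\|(\operatorname{prox}_{g_k/\rho}-\operatorname{prox}_{g_{k-1}/\rho})(y+\lambda_{k-1}^*/\rho)\big\|$$
are at most $\varepsilon+\omega\operatorname{dist}(y,X_{k-1})$.

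Adding a $\nu$-Lipschitz function moves the minimizer of a proximal subproblem by at most $\nu/\rho$, since both subproblems are $\rho$-strongly convex. Thus Assumption 4 implies Assumption 4′ with $\varepsilon=\nu/\rho$ and $\omega=0$.

### B. Convergence Analysis

Let Assumptions 1–3 and 4′ hold with $0<\rho\le L$. Define
$$T=\frac L\rho\ge1,\qquad K=\frac L\rho+\frac\rho\mu,\qquad e_k^2=\operatorname{dist}^2(z_k,X_k)+\frac{\|\lambda_k-\lambda_k^*\|^2}{\rho^2}.$$
Until the end of the proof of Theorem 1, we divide all costs by $\rho$ and write $b_k=\lambda_k/\rho$ and $b_k^*=\lambda_k^*/\rho$. The smoothness constant becomes $T$ and the growth constant becomes $\mu/\rho$.

For $k\ge1$, the updates (2) provide $a_k\in\partial f_k(x_k)$ and $b_k\in\partial g_k(z_k)$ with
$$p_k:=z_k-z_{k-1}=-a_k-b_k,\qquad q_k:=b_k-b_{k-1}=x_k-z_k. \tag{3}$$
Expanding squares shows that any vectors with $z-z'=-a-b$ and $b-b'=x-z$ satisfy
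$$\|z'\|^2+\|b'\|^2-\|z\|^2-\|b\|^2=2\langle a,x\rangle+2\langle b,z\rangle+\|a+b'\|^2. \tag{4}$$

We use a residual $R_k$, a gap $G_k$, a Lagrangian value $\ell_k$, and a Moreau envelope $M_k$ of the whole cost:
$$
\begin{aligned}
R_k&=\|p_k\|^2+\|q_k\|^2, & G_k&=f_k(x_k)+g_k(z_k)+\langle b_k^*,q_k\rangle-\Phi_k^*,\\
\ell_k&=f_k(x_k)+g_k(z_k)+\langle b_k,q_k\rangle,\quad & M_k&=\min_y\Big\{\Phi_k(y)+\tfrac1{2T}\|y-z_k\|^2\Big\}.
\end{aligned}
$$
Put
$$D_k=G_k+TR_k,\qquad S_k=\ell_k-M_k.$$
Let $y_k$ attain $M_k$, and let $s_k=(z_k-y_k)/T$. Then $s_k=\alpha_k+\beta_k$ with $\alpha_k\in\partial f_k(y_k)$ and $\beta_k\in\partial g_k(y_k)$.

The first lemma shows that $D_k$ controls the other quantities at time $k$.

**Lemma 1.** For $k\ge1$ we have $G_k\ge0$, and:

(a) $\|b_k-b_k^*\|$ and $\|z_k-y_k\|$ are at most $2\sqrt{TD_k}$, while $\|\alpha_k+b_k^*\|$ and $\|\beta_k-b_k^*\|$ are at most $4\sqrt{TD_k}$;

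(b) $\|s_k\|^2\le4G_k/T+3\|q_k\|^2$;

(c) $-TR_k\le S_k\le3D_k$;

(d) if $e_k\le r$, then $e_k^2\le12KD_k$.

*Proof.* Drop the index $k$, fix $x^*\in X$, and set
$$\varphi=f-f(x^*)+\langle b^*,\cdot-x^*\rangle,\qquad\psi=g-g(x^*)-\langle b^*,\cdot-x^*\rangle.$$
These functions are nonnegative, their sum is $\Phi-\Phi^*$, and $G=\varphi(x)+\psi(z)$. The smooth one, call it $\chi$, satisfies
$$\|\nabla\chi(v)\|^2\le2T\chi(v),\qquad\chi(v')\le2\chi(v)+T\|v'-v\|^2. \tag{5}$$
The vector $b-b^*$ equals $\nabla\psi(z)$ if $g$ is smooth, and $-\nabla\varphi(x)-p$ if $f$ is smooth. Hence $\|b-b^*\|^2\le4TG+2\|p\|^2\le4TD$.

Test the minimum defining $M$ at $z$ if $f$ is smooth, and at $x$ if $g$ is smooth. By (5),
$$\varphi(y)+\psi(y)+\tfrac T2\|s\|^2=M-\Phi^*\le2G+\tfrac32T\|q\|^2\le2D. \tag{6}$$
This gives (b) and the bound on $\|z-y\|$. One of $\alpha+b^*$ and $\beta-b^*$ is $\nabla\chi(y)$, and their sum is $s$. So (5) and (6) complete (a).

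Next, $S\le\ell-\Phi^*=G+\langle b-b^*,q\rangle\le3D$. With the same test points, the descent lemma gives
$$M\le\ell+\langle p,q\rangle+\tfrac T2\|q\|^2\quad\text{or}\quad M\le\ell+\big(\tfrac T2+\tfrac1{2T}\big)\|q\|^2,$$
respectively. This proves (c).

Finally, $\operatorname{prox}_{T\Phi}$ is nonexpansive and fixes $X$, so $\operatorname{dist}(y,X)\le e\le r$. Assumption 2 and (6) give $\operatorname{dist}^2(y,X)\le4\rho D/\mu$. Together with (a), this proves (d). ∎

The second lemma compares convex functions at different times.

**Lemma 2.** Let $h,\tilde h$ be closed proper convex functions with Moreau envelopes $m,\tilde m$ of parameter one. Put $\delta=\tilde m-m$, so that $\nabla\delta=\operatorname{prox}_h-\operatorname{prox}_{\tilde h}$. Let $a\in\partial h(x)$.

(a) For every $y$, $\ \tilde h(y)\ge h(x)+\langle a,y-x\rangle+\delta(y+a)$.

(b) If $\tilde a\in\partial\tilde h(\tilde x)$, then
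$$\langle\tilde a-a,\tilde x-x\rangle\ge\sigma\|\tilde a-a\|^2-\|\nabla\delta(x+a)\|\,\big(3\|\tilde a-a\|+\|\tilde x-x\|\big).$$
Here $\sigma=0$ in general, and one may take $\sigma=1/T$ if $\tilde h$ is $T$-smooth.

*Proof.* We have $\nabla m(x+a)=a$ and $m(x+a)=h(x)+\frac12\|a\|^2$. By convexity of $m$,
$$\tilde h(y)+\tfrac12\|a\|^2\ge\tilde m(y+a)\ge\delta(y+a)+m(x+a)+\langle a,y-x\rangle,$$
which is (a).

For (b), let $w=\nabla\delta(x+a)$. Then $a+w\in\partial\tilde h(x-w)$. Monotonicity, or cocoercivity in the smooth case, gives
$$\langle\tilde a-a-w,\tilde x-x+w\rangle\ge\sigma\|\tilde a-a-w\|^2.$$
Expand and use $\sigma\le1$. ∎

We now estimate the change in the distance to the solution. Put $d'=d+6T\varepsilon$ and
$$\bar e_k^2=\operatorname{dist}^2(z_{k-1},X_k)+\|b_{k-1}-b_k^*\|^2.$$

**Proposition 1.** For $k\ge1$, we have $\sqrt{R_k}\le2\bar e_k$, $\ \bar e_k\le e_{k-1}+2d'$, and
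$$e_k^2+2G_k\le\bar e_k^2\le e_{k-1}^2+2de_{k-1}+2d'\|b_{k-1}-b_{k-1}^*\|+2d'^2. \tag{7}$$

*Proof.* Let $x^*$ be the projection of $z_{k-1}$ on $X_k$. Apply (4) to $x_k-x^*$, $z_k-x^*$, $a_k+b_k^*$ and $b_k-b_k^*$. By convexity, the right side of (4) is at least $2G_k$. This proves the first inequality of (7). Both $(z_{k-1},b_{k-1})$ and $(z_k,b_k)$ lie within $\bar e_k$ of $(x^*,b_k^*)$, which bounds $R_k$.

Next choose points of $X_{k-1}$ and $X_k$ at distance at most $d$. Apply Lemma 2(b) at these points to $(f_{k-1},f_k)$ and to $(g_{k-1},g_k)$, and add. The left sides cancel, so $\Delta=\|b_k^*-b_{k-1}^*\|$ satisfies
$$\Delta^2\le T\varepsilon(6\Delta+2d).$$
Hence $\Delta\le d'$. The remaining claims follow from this and Assumption 3. ∎

Inequality (7) dissipates $G_k$, whereas Lemma 1(d) requires dissipation of $G_k+TR_k$. The next proposition supplies the second part. Define
$$\tilde R_k=R_k\mp\frac{\|q_k\|^2}{4T},$$
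with the minus sign if the $f_k$ are smooth and the plus sign otherwise.

**Proposition 2.** Let $k\ge2$ and $e_{k-1}\le r$. Put $H=D_k+D_{k-1}$ and $\varepsilon_k=\varepsilon+\omega\sqrt{KH}$. Then
$$\tilde R_k-\tilde R_{k-1}\le-\frac{\|q_k\|^2+\|q_{k-1}\|^2}{4T}+C\varepsilon_k\sqrt{H/T}, \tag{8}$$
$$S_k-S_{k-1}\le-\tfrac14\|p_k\|^2+\tfrac12\|q_k\|^2+\tfrac72\|q_{k-1}\|^2+\tfrac4TG_{k-1}+C\varepsilon_k\sqrt{TH}. \tag{9}$$

*Proof.* Let $\delta^f,\delta^g$ be the functions $\delta$ of Lemma 2 for $(f_{k-1},f_k)$ and $(g_{k-1},g_k)$. By (3) and Lemma 1(a), the points
$$x_{k-1}+a_{k-1},\qquad x_{k-1}+a_k,\qquad y_k+\alpha_{k-1}$$
lie in a ball of radius $C\sqrt{TH}$ about $z_{k-1}-b_{k-1}^*$. Likewise,
$$z_{k-1}+b_{k-1},\qquad z_{k-1}+b_k,\qquad y_k+\beta_{k-1}$$
lie in such a ball about $z_{k-1}+b_{k-1}^*$. By Assumption 4′ and Lemma 1(d), $\|\nabla\delta^f\|$ and $\|\nabla\delta^g\|$ are at most $C\varepsilon_k$ on the respective balls.

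*Proof of (8).* Put $\Delta a=a_k-a_{k-1}$ and $\Delta x=x_k-x_{k-1}$. Subtract (3) at consecutive times and apply (4):
$$R_{k-1}-R_k=2\langle\Delta a,\Delta x\rangle+2\langle q_k,p_k\rangle+\|\Delta a+q_{k-1}\|^2.$$
All vectors on the right have norm at most $C\sqrt{H/T}$. Apply Lemma 2(b) to both inner products. Up to an error $C\varepsilon_k\sqrt{H/T}$, the right side is at least $2\|q_k\|^2/T$ if $g_k$ is smooth. If $f_k$ is smooth, it is at least
$$\frac2T\|\Delta a\|^2+\|\Delta a+q_{k-1}\|^2\ge\frac{\|q_{k-1}\|^2}{2T}.$$
In each case the definition of $\tilde R_k$ gives (8).

*Proof of (9).* Lemma 2(a), applied backward in time, yields
$$
\begin{aligned}
f_k(x_k)-f_{k-1}(x_{k-1})&\le\langle a_k,\Delta x\rangle+\delta^f(x_{k-1}+a_k),\\
g_k(z_k)-g_{k-1}(z_{k-1})&\le\langle b_k,p_k\rangle+\delta^g(z_{k-1}+b_k).
\end{aligned}
$$
Since $a_k=-b_k-p_k$ and $\Delta x=p_k+q_k-q_{k-1}$,
$$
\begin{aligned}
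&\langle a_k,\Delta x\rangle+\langle b_k,p_k\rangle+\langle b_k,q_k\rangle-\langle b_{k-1},q_{k-1}\rangle\\
&\qquad=-\|p_k\|^2-\langle p_k,q_k-q_{k-1}\rangle+\langle q_k,q_{k-1}\rangle.
\end{aligned}
$$
Applying Young's inequality to the middle term on the right, we obtain
$$\ell_k-\ell_{k-1}\le\tfrac12\big(\|q_k\|^2+\|q_{k-1}\|^2-\|p_k\|^2\big)+\delta^f(x_{k-1}+a_k)+\delta^g(z_{k-1}+b_k). \tag{10}$$

Lemma 2(a), applied forward in time at $y_{k-1}$, gives
$$\Phi_k(y_k)\ge\Phi_{k-1}(y_{k-1})+\langle s_{k-1},y_k-y_{k-1}\rangle+\delta^f(y_k+\alpha_{k-1})+\delta^g(y_k+\beta_{k-1}).$$
Convexity of the squared norm gives
$$\frac{\|z_k-y_k\|^2}{2T}\ge\frac{\|z_{k-1}-y_{k-1}\|^2}{2T}+\langle s_{k-1},p_k-y_k+y_{k-1}\rangle.$$
Adding these two inequalities,
$$M_k-M_{k-1}\ge\langle s_{k-1},p_k\rangle+\delta^f(y_k+\alpha_{k-1})+\delta^g(y_k+\beta_{k-1}). \tag{11}$$

Subtract (11) from (10). Each of $\delta^f,\delta^g$ now appears as a difference of two values within one ball, so together they contribute at most $C\varepsilon_k\sqrt{TH}$. Finally, use $-\langle s_{k-1},p_k\rangle\le\frac14\|p_k\|^2+\|s_{k-1}\|^2$ and Lemma 1(b). ∎

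The two propositions lead to the tracking bound.

**Theorem 1.** There are absolute constants $c_0,C_0>0$ with the following property. Let Assumptions 1–3 and 4′ hold with $\rho\le L$ and $\omega\sqrt{KT^3}\le c_0$. If $r<\infty$, assume also that
$$e_0\le r/2,\qquad C_0K\log(2T)\,(d+T\varepsilon)\le r. \tag{12}$$
Then, for all $k\ge1$,
$$e_k\le CT\exp(-ck/K)\,e_0+C\big(Kd+\sqrt{KT^3}\,\varepsilon\big). \tag{13}$$

*Proof.* Define
$$E_k=9e_k^2+16G_k+4TS_k+56T^2\tilde R_k+\tfrac12D_k.$$
By Lemma 1(c) and $\frac34R_k\le\tilde R_k\le\frac54R_k$,
$$9e_k^2\le E_k\le9e_k^2+99TD_k. \tag{14}$$

Suppose that $k\ge2$ and $e_{k-1}\le r$. Add (7), (8) and (9) with weights $9$, $56T^2$ and $4T$, and include $16(G_k-G_{k-1})$. The terms that do not involve drift sum to
$$-2G_k-T\|p_k\|^2-12T\|q_k\|^2\le-D_k.$$
Lemma 1(a),(d) bounds the drift terms of (7). Therefore
$$E_k-E_{k-1}\le-\tfrac12H+C\big(d\sqrt K+d'\sqrt T+\varepsilon T^{3/2}\big)\sqrt H+Cd'^2+C\omega\sqrt{KT^3}\,H.$$
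For small $c_0$, Young's inequality bounds the right side by $-\frac14H+C(Kd^2+T^3\varepsilon^2)$. Also $E_{k-1}\le207KH$, by (14) and Lemma 1(d). Hence
$$E_k\le\Big(1-\frac1{828K}\Big)E_{k-1}+C(Kd^2+T^3\varepsilon^2). \tag{15}$$

Proposition 1 and (14) give $E_1\le CT^2(e_0+d')^2$, and $Td'\le Kd+6\sqrt{KT^3}\,\varepsilon$. Iterating (15) thus proves (13) at time $k$, provided $e_j\le r$ for all $j<k$. This completes the case $r=\infty$.

For finite $r$, choose $k_0\le CK\log(2T)$ so that the coefficient of $e_0$ in (13) is at most one for $k\ge k_0$. Take $C_0$ large. For $k\le k_0$, Proposition 1 and (12) give $e_k\le e_0+2kd'\le r$. For $k>k_0$, the bound $e_k\le r$ follows inductively from (12) and (13), because $\sqrt{KT^3}\le KT$. ∎

**Remark 1.** In static problems, monotonicity of the residual is due to He and Yuan [15], and estimates of Lagrangian descent appear in [16]. Combining functionals to recover missing dissipation is the idea of hypocoercivity [17]. The step specific to tracking is the subtraction of $M_k$. It makes the variation of the costs act over a distance $\sqrt{TH}$, rather than over the distance to the solution, which can be of order $\sqrt{KH}$.

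We now choose the penalty.

**Theorem 2.** Let Assumptions 1–4 hold with $r=\infty$, $d>0$ and $\nu\le\kappa^{3/2}\mu d$. With
$$\rho=\sqrt{L\mu}\,\max\big\{1,(\nu/(\mu d))^{1/3}\big\},$$
the dynamic ADMM satisfies, from any starting point,
$$\limsup_{k\to\infty}e_k\le C\sqrt\kappa\,\min\big\{d^{2/3}(\nu/\mu)^{1/3},\ \nu/\mu\big\}.$$

*Proof.* Here $1\le T\le\sqrt\kappa$, so $K\le2\kappa/T$. Theorem 1, with $\varepsilon=T\nu/L$ and $\omega=0$, gives
$$\limsup_{k\to\infty}e_k\le C\Big(\frac{\kappa d}T+\frac{\sqrt\kappa\,T^2\nu}L\Big). \tag{16}$$
If $\nu\ge\mu d$, then $T=\sqrt\kappa(\mu d/\nu)^{1/3}$, and both terms in parentheses equal $\sqrt\kappa\,d^{2/3}(\nu/\mu)^{1/3}$.

If $\nu<\mu d$, then $T=\sqrt\kappa$. For $x\in X_{k-1}$ with projection $x'$ on $X_k$,
$$\tfrac\mu2\|x-x'\|^2\le\Phi_k(x)-\Phi_k(x')\le2\nu\|x-x'\|.$$
So $d$ may be replaced by $4\nu/\mu$ in (16), which gives the claim. ∎

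## IV. Lower Bound and Minimax Optimality

We now show that the cube root in Theorem 2 cannot be improved by any online method.

### A. A Hard Dynamic Problem

We start from Nesterov's chain [18], with odd and even links assigned to different terms as in [19], [20]. A query then reveals at most one new coordinate. A static chain of length $n$ has condition number of order $n^2$, so it hides its solution for only about $\sqrt\kappa$ steps.

To use a longer chain, we let its structure move with the algorithm. Coordinates behind the explored front are tied to their optimal values. Coordinates ahead of it are joined by a complete graph. The ties fade in, and the graph fades out, over a width $\tau$. This lowers the condition number to order $n\tau$ without revealing any additional coordinate.

Fix integers $N\ge\tau\ge1$ and a number $\hat d>0$. Put $n=8N$. For $0\le k\le N$, let
$$J_k=2\tau+2k,\qquad\theta_k=k\hat d/\sqrt n,\qquad\theta=\theta_N.$$
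With $\pi(t)=\min\{1,\max\{0,t\}\}$, define the weights
$$u_{k,j}=\pi\Big(\frac{J_k-j}\tau\Big),\qquad w_{k,j}=\pi\Big(\frac{j-J_k-2}\tau\Big).$$
Let $h$ be the Huber function with threshold $2\theta$. That is, $h(0)=0$ and $h'(t)$ is the projection of $t$ on $[-2\theta,2\theta]$. For $x\in\mathbb R^n$ with coordinates $x_j$, set
$$
\begin{aligned}
\hat g(x)={}&\frac12\sum_{j<n\text{ even}}(x_j-x_{j+1})^2,\\
\hat f_k(x)={}&\frac12\sum_{j<n\text{ odd}}(x_j-x_{j+1})^2+\frac1{\tau^2}\sum_j\Big[u_{k,j}h(x_j-\theta_k)+\frac12(|x_j|-\theta)_+^2\Big]\\
&+\frac1{n\tau^2}\sum_{i<j}w_{k,i}w_{k,j}h(x_i-x_j).
\end{aligned}
$$

**Proposition 3.** These functions have the following properties.

(a) Both are convex and $5$-smooth, and both attain their minimum value zero at $\theta_k\mathbf 1$. This point moves by $\hat d$ per step.

(b) Their sum is strongly convex with constant $1/(23n\tau)$.

(c) For every $x$, $\ \|\nabla\hat f_k(x)-\nabla\hat f_{k-1}(x)\|\le3\sqrt n\,\hat d\,\tau^{-5/2}$.

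(d) Let $j\in\{J_k,J_k+1\}$. If $v$ is supported on the first $j$ coordinates, then every vector returned by a query at $v$ is supported on the first $j+1$ coordinates.

*Proof.* (a) Each sum of chain links is $2$-smooth. Each of the other three components of $\hat f_k$ is $1$-smooth. All components are convex and nonnegative, and they vanish at $\theta_k\mathbf 1$.

(b) The sum is continuously differentiable and piecewise quadratic. It suffices to bound its Hessian at points $x$ off the finitely many hyperplanes that separate the pieces. Put
$$\mathcal A=\{j:j\le J_k-\tau\text{ or }|x_j|>\theta\},\qquad\mathcal B=\{j:j\ge J_k+2+\tau\text{ and }|x_j|\le\theta\}.$$
The Hessian form at $x$, evaluated at $\xi$, is at least
$$Q=\sum_{j<n}(\xi_j-\xi_{j+1})^2+\frac1{\tau^2}\sum_{j\in\mathcal A}\xi_j^2+\frac1{n\tau^2}\sum_{i,j\in\mathcal B,\ i<j}(\xi_i-\xi_j)^2.$$
Let $\mathcal B_0$ consist of the $\tau$ smallest elements of $\mathcal B$, or all of them if there are fewer. Let $\mathcal C=\mathcal B_0\cup(\mathcal A\cup\mathcal B)^c$. Then $|\mathcal C|\le4\tau$, and every index in $\mathcal C$ precedes every index in $\mathcal B\setminus\mathcal B_0$.

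Fix $i\in\mathcal C$. Every smaller index belongs to $\mathcal A\cup\mathcal C$, and $\{1,\dots,\tau\}\subset\mathcal A$. Hence there are $\tau$ indices $j\in\mathcal A$ within distance $5\tau$ of $i$. For each of them, the Cauchy–Schwarz inequality gives
$$\xi_i^2\le2\xi_j^2+10\tau\sum_{l<n}(\xi_l-\xi_{l+1})^2.$$
Averaging over these $j$ yields $\xi_i^2\le10\tau Q$.

For $j\in\mathcal B\setminus\mathcal B_0$, it follows that
$$\xi_j^2\le\frac2\tau\sum_{i\in\mathcal B_0}(\xi_i-\xi_j)^2+20\tau Q.$$
Summing over $\mathcal A$, $\mathcal C$ and $\mathcal B\setminus\mathcal B_0$ gives $\|\xi\|^2\le(\tau^2+2n\tau+20n\tau)Q\le23n\tau Q$.

(c) In one step, each weight sequence shifts by two positions. Its increment, $\Delta u$ or $\Delta w$, has $\ell_1$ norm at most $2$ and entries at most $2/\tau$ in absolute value. Its Euclidean norm is therefore at most $2/\sqrt\tau$.

Omit the common factor $\tau^{-2}$. Since $h'$ is $1$-Lipschitz and bounded by $2\theta$, the gradient of the terms containing $u$ changes by at most $4\theta/\sqrt\tau+\hat d$. Coordinate $j$ of the gradient of the terms containing $w$ changes by at most $2\theta(|\Delta w_j|+2/n)$, for a total norm of at most $8\theta/\sqrt\tau$. Now use $\theta=\sqrt n\,\hat d/8$ and $\tau\le n$.

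(d) The function $\hat f_k$ splits into two independent parts across the cut after coordinate $J_k$, and also across the cut after $J_k+2$. The function $\hat g$ splits across the cut after $J_k+1$. In each case, the part beyond the cut is minimized at zero. Its gradient and all its proximal maps therefore vanish at zero. ∎

### B. The Minimax Tracking Error

Define
$$\mathcal E(L,\mu,d,\nu)=\inf_{\text{online methods}}\ \sup_{(f_k,g_k)}\ \limsup_{k\to\infty}\operatorname{dist}(\hat x_k,X_k).$$
The supremum is over sequences on $\ell^2$ that satisfy Assumptions 1–4 with $r=\infty$.

**Theorem 3.** For $\kappa\ge10^4$ and all $d,\nu>0$,
$$c\,\Lambda\le\mathcal E(L,\mu,d,\nu)\le C\,\Lambda,\qquad\Lambda=\min\Big\{\kappa d,\ \sqrt\kappa\,d^{2/3}(\nu/\mu)^{1/3},\ \sqrt\kappa\,\nu/\mu\Big\}.$$
The lower bound holds even if both terms are $L$-smooth, their sum is $\mu$-strongly convex, $g_k$ does not depend on $k$, and $\lambda_k^*=0$ for all $k$.

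*Proof. Upper bound.* Theorem 2 covers $\nu\le\kappa^{3/2}\mu d$. Otherwise $\Lambda=\kappa d$, and we take one proximal gradient step of size $1/L$ per round. By [21, Lemma 2.3], for every $x^*\in X_k$,
$$\Phi_k(\hat x_k)-\Phi_k^*\le\tfrac L2\big(\|\hat x_{k-1}-x^*\|^2-\|\hat x_k-x^*\|^2\big).$$
Assumptions 2 and 3 then give
$$\operatorname{dist}(\hat x_k,X_k)\le(1+1/\kappa)^{-1/2}\big(\operatorname{dist}(\hat x_{k-1},X_{k-1})+d\big).$$
The steady state error is thus at most $3\kappa d$.

*Parameters for the lower bound.* We may assume $\nu\ge\mu d$. Otherwise, replacing $d$ by $\nu/\mu$ shrinks the problem class and leaves $\Lambda$ unchanged. Set
$$T_*=\max\{1,\sqrt\kappa(\mu d/\nu)^{1/3}\},\quad\tau=\lceil T_*/100\rceil,\quad N=\Big\lfloor\frac\kappa{920\tau}\Big\rfloor,\quad\hat d=10^{-6}d.$$
Then $\Lambda=\kappa d/T_*$ and $\tau\le\sqrt\kappa/50$. Hence $N\ge\tau$ and $N\hat d\ge c\Lambda$. Moreover, with $n=8N$,
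$$\frac L5\cdot\frac1{23n\tau}\ge\mu,\qquad\frac L5\cdot\frac{3\sqrt n\,\hat d}{\tau^{5/2}}\le\frac{L\sqrt\kappa\,\hat d}{\tau^3}\le\frac{L\sqrt\kappa\,d}{T_*^3}\le\nu. \tag{17}$$

*The instance.* Extend the construction by $\hat f_k=\hat f_0$ for $k<0$ and $\hat f_k=\hat f_N$ for $k>N$. Let $U_0,U_1,\dots$ be linear isometries from $\mathbb R^n$ into $\ell^2$ with mutually orthogonal ranges. Let $\Pi$ project onto the orthogonal complement of all these ranges. Define
$$f_k(x)=\frac L5\sum_{i\ge0}\hat f_{k-iN}(U_i^{\mathsf T}x)+\frac\mu2\|\Pi x\|^2,\qquad g_k(x)=\frac L5\sum_{i\ge0}\hat g(U_i^{\mathsf T}x).$$
The series converge because $\hat f_0$ and $\hat g$ are bounded by $\frac52\|\cdot\|^2$. During epoch $i$, meaning the times $iN+1,\dots,(i+1)N$, only block $i$ changes. By Proposition 3(a)–(c) and (17), every choice of the $U_i$ gives an admissible sequence with the additional properties in the theorem.

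*Choice of the isometries.* Fix an online method. We use a resisting oracle [22], choosing the columns of $U_i$ in order:

1. At the start of epoch $i$, choose the first $J_1$ columns.
2. After each query is posed, and before it is answered, choose one more column.
3. After the last output of the epoch, choose the remaining columns.

Each new column is a unit vector orthogonal to all previous columns, query points and outputs.

Every query is then orthogonal to all columns not chosen before it was posed. At time $iN+k$, the two queries have block-$i$ components supported on the first $J_k$ and $J_k+1$ coordinates, respectively. Their components in later blocks are zero, which minimizes those blocks. By Proposition 3(d), each answer depends only on columns already chosen when it is given. The whole interaction is therefore the run of the method on one fixed admissible sequence.

At the last output of an epoch, $n-J_N-2\ge2N$ columns of its block remain to be chosen. The output is orthogonal to all of them, whereas the minimizer has component $\theta$ along each. The error is at least
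$$\theta\sqrt{2N}=N\hat d/2\ge c\Lambda.$$
This happens in every epoch, which proves the lower bound. ∎

**Remark 2.** The multiplier in the hard instance is constant, and $\nabla g_k$ vanishes at the solution. The drift of [1] therefore reduces to the primal drift. Yet for $\nu\ge\kappa^{3/2}\mu d$ every online method has error at least $c\kappa d$. Thus strong convexity of the smooth term, as in [1], and strong convexity of the sum lead to tracking errors that can differ by a factor of order $\sqrt\kappa$.

**Remark 3.** Theorem 3 also bounds from below the error of gradient methods on smooth, strongly convex costs. For methods restricted to current costs, it raises the order $\sqrt\kappa\,d$ of [12] by a factor that grows with $\nu/(\mu d)$ up to $\sqrt\kappa$. The loss of acceleration at large $\nu$ is related to the static lower bound of [23] under restricted secant conditions.

## V. Examples

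In both examples neither term is strongly convex. We use Assumption 4′ directly, since it is sharper than Assumption 4 for least squares terms.

### A. The Dynamic Sharing Problem

Consider the charging model of [24] with $n$ vehicles and $p$ time slots. Vehicle $i$ chooses a profile in a nonempty set
$$\{x^{(i)}\in\mathbb R^p:0\le x^{(i)}\le\bar x^{(i)},\ \mathbf 1^{\mathsf T}x^{(i)}=Q_i\}.$$
Let $f$ be the indicator of the product of these sets. Let $g_k(z)=\frac12\|Az+h_k\|^2$, where $Az=\sum_iz^{(i)}$ and the base load satisfies $\|h_k-h_{k-1}\|\le\eta$. Iteration (2) is then the distributed sharing method of [2, Sec. 7.3], and $L=n$.

We verify quadratic growth by a flow argument. Related bounds for submodular polytopes appear in [25]. For feasible $x$ and optimal $x^*$, regard $x-x^*$ as a flow on the bipartite graph of vehicles and slots. Decompose it into sign-consistent cycles and simple paths between slots. Adding only the cycles to $x^*$ preserves feasibility and the total load, so it gives another optimal point. The paths have at most $2p$ edges each, and their total weight is $\frac12\|A(x-x^*)\|_1$. Hence
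$$\operatorname{dist}(x,X_k)\le p\|A(x-x^*)\|.$$
Since $\Phi_k(x)-\Phi_k^*\ge\frac12\|A(x-x^*)\|^2$, we may take $\mu=p^{-2}$ and $r=\infty$.

The optimal total load is the projection of $-h_k$ on a fixed convex set, so the same distance bound gives $d=p\eta$. Also,
$$\operatorname{prox}_{g_k/\rho}(v)=v-\frac{A^{\mathsf T}(Av+h_k)}{n+\rho},$$
so Assumption 4′ holds with $\varepsilon=\eta/\sqrt n$ and $\omega=0$. With $\rho=\sqrt n/p$, Theorem 1 yields
$$\limsup_{k\to\infty}e_k\le C\sqrt n\,p^2\eta.$$
The corresponding bound $O(\kappa d)$ for the projected gradient method is $O(np^3\eta)$.

### B. Dynamic LASSO

Let $f_k(x)=\frac12\|F_kx-h_k\|^2$ and $g=\gamma\|\cdot\|_1$, with $F_k\in\mathbb R^{m\times p}$ and $m<p$. Suppose that:

- $h_k=F_k\tilde x_k+v_k$, where $\tilde x_k$ is $s$-sparse and $\|F_k^{\mathsf T}v_k\|_\infty\le\gamma/4$;
- $\frac12\|\xi\|\le\|F_k\xi\|\le2\|\xi\|$ for all $2t$-sparse $\xi$, where $t\ge1600s$;
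- $\frac L4I\preceq F_kF_k^{\mathsf T}\preceq LI$ and $\|F_k-F_{k-1}\|\le\eta$.

The support of $\tilde x_k$ may change with time.

We first verify Assumption 2 by standard sparse recovery estimates (see [26]), dropping the index $k$. For $|J|\le t$, sorting the entries outside $J$ into blocks of size $t$ gives
$$\|\xi\|\le2\|F\xi\|+5\|\xi_{J^c}\|_1/\sqrt t. \tag{18}$$
Let $x^*$ be a minimizer, let $\xi=x^*-\tilde x$, and let $S$ be the support of $\tilde x$. The identity $F^{\mathsf T}F\xi=F^{\mathsf T}v-\lambda^*$ implies
$$\|F\xi\|^2\le\tfrac54\gamma\|\xi_S\|_1-\tfrac34\gamma\|\xi_{S^c}\|_1.$$
With (18), this gives $\|\xi\|\le4\|F\xi\|$, and then $\|F\xi\|\le5\gamma\sqrt s$.

Put $J=\{j:|\lambda_j^*|>\gamma/2\}$. On $J$, the entries of $F^{\mathsf T}F\xi$ exceed $\gamma/4$ in absolute value. If $|J|\ge t$, restricting to $t$ of them would give $\gamma\sqrt t/4<10\gamma\sqrt s$, which is false. Hence $|J|<t$. For an arbitrary vector $\xi$,
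$$\Phi(x^*+\xi)-\Phi^*\ge\tfrac12\|F\xi\|^2+\tfrac\gamma2\|\xi_{J^c}\|_1.$$
By (18), the right side is at least $\|\xi\|^2/32$ when $\|\xi\|\le\gamma\sqrt t$. Thus the minimizer is unique, and Assumption 2 holds with $\mu=1/16$ and $r=\gamma\sqrt t$.

Next, let $d$, $\zeta$ and $\sigma$ be uniform bounds on
$$\|x_k^*-x_{k-1}^*\|,\qquad\|(F_k-F_{k-1})x_{k-1}^*-(h_k-h_{k-1})\|,\qquad\|F_kx_k^*-h_k\|,$$
respectively. We have $\operatorname{prox}_{f_k/\rho}(v)=v-W_k(F_kv-h_k)$, where $W_k=F_k^{\mathsf T}(F_kF_k^{\mathsf T}+\rho I)^{-1}$. The hypotheses give
$$\|W_k\|\le4/\sqrt L,\qquad\|W_k-W_{k-1}\|\le36\eta/L,\qquad\|\lambda_k^*\|\le\sqrt L\,\sigma.$$
For $\rho\le L$, Assumption 4′ therefore holds with $\varepsilon=4\zeta/\sqrt L+76\eta\sigma/\rho$ and $\omega=40\eta/\sqrt L$.

Take $\rho=\sqrt L/4$. If $\eta\sqrt L\le c$ and (12) holds, Theorem 1 gives
$$\limsup_{k\to\infty}\|z_k-x_k^*\|\le C\sqrt L\,(d+\zeta+\eta\sigma).$$
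For normalized Gaussian designs with $p\gg m$, the factor $\sqrt L$ is of order $\sqrt{p/m}$. Under these hypotheses, the gap between the online and offline estimates is at most linear in the drift, in line with the simulations of [1].

## VI. Conclusion

We determined, up to absolute constants, the minimax tracking error as a function of the condition number, the drift of the solution and the variation of the gradients. As the variation grows, the optimal error rises from $\sqrt\kappa\,d$ to $\kappa d$ according to a cube-root law. The dynamic ADMM is optimal throughout this transition, provided its penalty is increased by the same cube root. The lower bound concerns deterministic methods that query only current costs, in unrestricted dimension. We leave open the case of randomized methods, and the choice of the penalty without knowledge of $\nu/d$.
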